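# A short proof that RTI efficiently identifies deterministic real-time automata

Claude

*Autonomous unpublished manuscript*

**Abstract** The RTI algorithm of Verwer, de Weerdt and Witteveen learns a *deterministic real-time automaton* (DRTA) from labeled timed strings by merging states, coloring states and splitting transitions. Their main theorem states that RTI with ID_1DTA evidence identifies every DRTA language in the limit from polynomial time and data. We give a short, self-contained proof. It rests on one lemma: once the sample contains an explicit set of polynomial size, the consistency test of RTI is an exact test of Nerode equivalence. This lemma handles all three operations at once. The proof uses no canonical target automaton and compares strings only by length, so it also covers data-dependent choices among the shallowest candidate states. In addition, we prove their NP-completeness theorem for delay guards with two states instead of five.

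**Keywords** Real-time automata · State merging · Identification in the limit · Characteristic sets

## 1 Introduction

We study the identification of a timed model from examples. Each example is a sequence of events with the delays between them, and its label says whether it belongs to an unknown language. A learner is efficient if it runs in polynomial time and if polynomially many well-chosen examples force a correct answer, whatever other correctly labeled examples accompany them.

For deterministic finite automata (DFAs), state merging is efficient in this sense (Oncina and García 1992). Verwer et al. (2012) extended state merging to DRTAs by adding an operation that splits the delay interval of a transition. Their Theorem 2 states that the resulting algorithm, RTI, is again efficient. They obtain the required examples by running RTI, adding examples against each mistake, and restarting. Part of this argument is a sketch that refers to their work on one-clock automata (Verwer et al. 2011).

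The simplest earlier argument known to us is that of Habermehl and Loulergue (2026), for a close relative of RTI. They define the examples directly from the minimal target automaton. They then follow the algorithm in its fixed order, showing for each target transition that its boundary is found and then its destination.

We do not work out the course of the run. Every decision of RTI comes from one kind of test: may an interval of delays lead to a given state? We prove that this test gives the true answer, and the theorem follows in a few lines. Our contributions are:

- a two-state proof that choosing delay guards is NP-complete (Sect. 3);
- a complete proof of efficient convergence from a single lemma (Sect. 4);
- the same conclusion for every breadth-first choice of the next state, including choices that depend on the data (Corollary 1).

Sections 3 and 4 are independent. Section 5 compares the proof with earlier ones and credits its ingredients, and Sect. 6 discusses its limits.

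## 2 Real-time automata and samples

Fix a finite nonempty alphabet $\Sigma$. A *timed string* is a finite sequence of pairs $(a,t)\in\Sigma\times\mathbb N$, where $t$ is called a *delay*. We write $|x|$ for the length of $x$ and $\varepsilon$ for the empty string. Numbers are encoded in binary.

**Definition 1** (DRTA) A DRTA (cf. Dima 2001) consists of $\Sigma$, a finite set of states, a start state $q_0$, a set of accepting states, and finitely many transitions $\langle q,q',a,[l,h]\rangle$. Such a transition leads from $q$ to $q'$ on every pair $(a,t)$ with $t$ in the *guard* $[l,h]$. Transitions with the same source and symbol have disjoint guards.

A string therefore has at most one run from $q_0$, and it *ends* in the last state of that run. The language $L(A)$ of a DRTA $A$ consists of the strings that end in an accepting state. A missing transition may be regarded as leading to a rejecting *garbage state* that is never left. We identify automata that differ only in the names of their states or in whether transitions to the garbage state are written out.

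A *sample* $S=(S_+,S_-)$ is a pair of disjoint finite sets of timed strings. It is a sample *of* a language $L$ if $S_+\subseteq L$ and $S_-\cap L=\emptyset$. A DRTA $A$ *agrees* with $S$ if $S$ is a sample of $L(A)$.

## 3 Choosing delay guards is NP-complete for two states

We begin with Theorem 1 of Verwer et al. (2012), in a slightly stronger form.

**Theorem 1** *Given a sample $S$ and a nondeterministic finite automaton, it is NP-complete to decide whether the transitions can be given guards so that the result is a DRTA that agrees with $S$. This holds even for automata with two states.*

*Proof* The idea is that an interval that avoids 1 cannot contain both 0 and 2, so one negative example makes a guard encode a truth value.

Like the original proof, we reduce from 3-SAT and use the variables as symbols. There are two states, $q_0$ and $q_1$, and only $q_1$ accepts. Each variable $a$ labels a loop at each state and a transition $e_a$ from $q_0$ to $q_1$. Encode the literal $a$ by $(a,2)$ and the literal $\neg a$ by $(a,0)$. For each clause, $S_+$ contains the string of its three encoded literals. For each variable, $S_-$ contains $(a,1)$.

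($\Rightarrow$) Take a satisfying assignment. If $a$ is true, give $e_a$ the guard $[2,2]$ and the $a$-loop at $q_0$ the guard $[0,1]$. If $a$ is false, use $[0,0]$ and $[1,2]$. Give the loops at $q_1$ the guard $[0,2]$. Negative strings stay in $q_0$, and each positive string moves to $q_1$ at its first true literal.

($\Leftarrow$) Take guards that solve the instance, and let $a$ be true exactly when the guard of $e_a$ contains 2. This guard avoids 1, so if it contains 0 then $a$ is false. Hence $e_a$ fires only on true literals. Every clause string fires some $e_a$, so every clause is satisfied.

For membership in NP, let $T$ be the largest delay in $S$. In a solution, intersect with $[0,T]$ each guard that meets this interval, and replace the other guards by distinct single points just above $T$. This gives a solution of polynomial size, which is checked in polynomial time. □

## 4 Identifying real-time automata with RTI

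We describe the operations of RTI (Sect. 4.1) and the rule that selects among them (Sect. 4.2). We then prove the main theorem (Sect. 4.3).

### 4.1 Merging, coloring and splitting

Let $t_{\min}$ and $t_{\max}$ be the least and greatest delay in the input sample $S$. RTI uses the red-blue framework of Lang et al. (1998). It maintains a DRTA in which some states, including $q_0$, are *red*.

The red states and their outgoing transitions determine the rest of the automaton by *completion*: run the sample strings, and whenever the current state has no transition for the next symbol, add one with guard $[t_{\min},t_{\max}]$ to a new non-red state. A state accepts if a positive string ends in it. RTI starts from the completion of a single red state.

A non-red successor of a red state is *blue*. A blue state $b$ has one incoming transition $\delta=\langle q,b,a,[l,h]\rangle$, and three kinds of operation apply to it:

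- a *merge* with a red state $r$ redirects $\delta$ to $r$;
- a *coloring* makes $b$ red;
- a *split* at $t$, where $l\le t<h$, replaces $\delta$ by transitions with guards $[l,t]$ and $[t+1,h]$ to two new blue states.

After each operation the non-red part is rebuilt by completion. (The original routines compute this result incrementally.) Thus every sample string has a run, and a run that leaves the red states never returns to them. For each state and symbol, the guards, if there are any, partition $[t_{\min},t_{\max}]$. Transitions between red states never change.

**Definition 2** (Consistency) The automaton is *consistent* if there are no strings $x,y,z$ such that $x$ and $y$ end in the same red state, $xz\in S_+$ and $yz\in S_-$.

This restates the test for *permanent inconsistency* of Verwer et al. Their test looks for a positive and a negative string that either end in the same red state or leave the red states by the same transition with the same unread suffix. Either event supplies $x,y,z$. Conversely, given $x,y,z$, the runs of $xz$ and $yz$ coincide while reading $z$, so one of the two events occurs.

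### 4.2 The algorithm and its evidence value

A merge or coloring is *admissible* if its result is consistent. A split of $\delta$ at $t$ is admissible if one sample string fires $\delta$ with delay $t$ and another fires it with a larger delay. While a blue state exists, RTI performs an admissible operation of highest evidence.¹

The ID_1DTA evidence selects the blue state $b$ that is reached first in a shortlex order of timed strings. We use only that $b$ has least *depth* among the blue states, where the depth of a state is the length of a shortest string ending in it. Let $\delta=\langle q,b,a,[l,h]\rangle$ be the transition into $b$. We name the automata that the evidence examines.

**Definition 3** (Trials) For a red state $r$, the trial $M_r$ is the result of merging $b$ with $r$. The trial $K_h$ is the result of coloring $b$. For $l\le t<h$, the trial $K_t$ is the result of splitting $\delta$ at $t$ and coloring the target of the lower part.

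Every trial thus sends an initial segment of $[l,h]$ to one red state, old or new.

**Definition 4** (ID_1DTA evidence) Merging $b$ with $r$ has evidence 3 if $M_r$ is consistent. Coloring $b$ has evidence 2 if $K_h$ is consistent. Splitting $\delta$ at $t$ has evidence 1 if $K_t$ is consistent and $K_{t+1}$ is not. Every other operation has evidence 0.

¹ Here we follow the text of Verwer et al. (2012, Sects. 4.3 and 4.4), where only a permanent inconsistency prevents a merge and every split separates two sample strings. The pseudocode of their Algorithm 6 retains an exit from the untimed routine that would also fire on a label clash between non-red states. Their convergence argument and their heuristics both allow such clashes.

### 4.3 Efficiency and convergence of RTI

We first deal with running time on arbitrary samples.

**Proposition 1** *On every sample $S$, RTI halts in polynomial time with a DRTA that agrees with $S$.*

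*Proof* The initial automaton is consistent, because only $\varepsilon$ ends in its red state. A split does not change which strings end in which red states. Hence all admissible operations preserve consistency.

Every blue state has an admissible operation. If sample strings fire its incoming transition with two different delays, a split is admissible. If they all use the same pair $(a,t)$, coloring is admissible: an inconsistency at the new red state with suffix $z$ would already be one at its parent with suffix $(a,t)z$.

Let $N$ be the total length of the sample strings. Each transition is fired by a sample string, so there are never more than $N$ transitions. Each split increases the number of transitions leaving red states. Each merge or coloring increases the number of transitions between red states. Neither number ever decreases, so RTI makes at most $2N$ iterations. An iteration examines $O(N^2)$ operations, each evaluated by running the sample and comparing suffixes.

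At the end all states are red, and consistency with $z=\varepsilon$ gives agreement with $S$. □

It remains to bound the amount of data, in the sense of de la Higuera (1997).

**Definition 5** (Characteristic set) A sample $C$ of $L$ is *characteristic* for a learner if there is an automaton $A$ with $L(A)=L$ that the learner returns on every sample of $L$ containing $C$.

**The examples.** Let $A_*$ be a smallest DRTA for $L$, with $k$ states and $m$ transitions. Write $x\equiv y$ if $xz\in L\Leftrightarrow yz\in L$ for all $z$. This is the Nerode equivalence, and it is preserved by appending the same string to both sides.

Let $B$ consist of 0 and the numbers $l$ and $h+1$ for all guards $[l,h]$ of $A_*$. Let $\lfloor t\rfloor$ be the largest element of $B$ that is at most $t$. The delays $t$ and $\lfloor t\rfloor$ satisfy the same guards of $A_*$, so rounding delays in this way changes no run of $A_*$. In particular,

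$$x(a,t)\equiv x(a,\lfloor t\rfloor). \tag{1}$$

Let $U$ contain one shortest string from each equivalence class. Let $Z$ contain $\varepsilon$ and, for every two classes, one shortest suffix that distinguishes them. By rounding, we take all delays in $U$ and $Z$ from $B$.

A *probe* is a string $u$ or $u(a,t)$, where $u\in U$, $a\in\Sigma$, and $t$ is a delay with $t\in B$ or $t+1\in B$. Define

$$C=\{\,vz \mid v\text{ is a probe and } z\in Z\,\},$$

labeled according to $L$.

The size of $C$ is polynomial in that of $A_*$. With its garbage state, $A_*$ has at most $k+1$ states, so $|U|\le k+1$ and $|Z|\le(k+1)^2$. Also $|B|\le 2m+1$. A shortest member of a class repeats no state of $A_*$, and a shortest distinguishing suffix repeats no pair of states. Hence strings in $C$ have length at most $(k+1)+(k+1)^2$. Their delays are at most $\max B$.

*Example 1* For $L=\{(a,3),(a,4),(a,5)\}$ we have $B=\{0,3,6\}$. We may take $U=\{\varepsilon,(a,0),(a,3)\}$ and $Z=\{\varepsilon,(a,3)\}$. The probes are the strings of $U$ and their extensions by one pair with delay 0, 2, 3, 5 or 6.

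**The invariant.** Fix any sample $S$ of $L$ that contains $C$. Then $t_{\min}=0$, $t_{\max}\ge\max B$, and every probe is a sample string. The choice of $Z$ gives:

$$\text{In a consistent automaton, probes that end in the same red state are equivalent.} \tag{2}$$

Call the automaton *faithful* if, for each red state $p$, some probe $v_p$ ends in $p$ and every string that ends in $p$ is equivalent to $v_p$. Our invariant is:

> (I) The automaton is faithful, the probes $v_p$ are pairwise inequivalent, and every guard begins at a point of $B$.

**Lemma 1** *Suppose that* (I) *holds and that $\delta=\langle q,b,a,[l,h]\rangle$ enters a blue state of least depth. Then some $u\in U$ ends in $q$. Consider a trial that sends the delays $[l,t]$ of $\delta$ to a red state $r$, and put $v_r=u(a,l)$ if $r$ is new. The following are equivalent:*

(a) *the trial is consistent;*

(b) *$u(a,s)\equiv v_r$ for all $s\in[l,t]$;*

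(c) *the trial is faithful.*

*Proof* Take $u\in U$ with $u\equiv v_q$. Every string that ends in $q$ is equivalent to $u$, so $|u|$ is at most the depth of $q$. The sample string $u$ is therefore too short to reach a blue state. It ends in a red state, which by (I) must be $q$.

(a) $\Rightarrow$ (b). Let $s\in[l,t]$. Since $l\in B$, also $\lfloor s\rfloor\in[l,t]$. So the probes $u(a,\lfloor s\rfloor)$ and $v_r$ both end in $r$. By (1) and (2), $u(a,s)\equiv u(a,\lfloor s\rfloor)\equiv v_r$.

(b) $\Rightarrow$ (c). Whenever a pair $(c,s)$ leads from a red state $p$ to a red state $p'$ in the trial, we have $v_p(c,s)\equiv v_{p'}$. For the old transitions this follows from (I), and for the new one from (b) and $v_q\equiv u$. Since $\varepsilon\equiv v_{q_0}$, induction on length shows that every string ending in a red state $p$ is equivalent to $v_p$.

(c) $\Rightarrow$ (a). If $x$ and $y$ end in the same red state, then $x\equiv y$. As $S$ is a sample of $L$, the strings $xz$ and $yz$ cannot have opposite labels. □

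**Theorem 2** *RTI with ID_1DTA evidence identifies every DRTA language $L$ in the limit from polynomial time and data. Specifically, it runs in polynomial time, its result always agrees with its input, and the polynomial-size sample $C$ is characteristic.*

*Proof* By Proposition 1, only the last claim remains. Initially (I) holds with $v_{q_0}=\varepsilon$. Guards added by completion begin at $0\in B$. We apply Lemma 1 to see that each iteration preserves (I).

1. *Some $M_r$ is consistent.* RTI performs such a merge. The result is faithful and has no new red state.
2. *No $M_r$ is consistent, but $K_h$ is.* RTI colors $b$, and the result is faithful. The new probe $u(a,l)$ is equivalent to no old $v_r$, since otherwise (b) for $K_h$ would give (b) for $M_r$.
3. *Neither case applies.* Condition (b) holds for $K_l$ and fails for $K_h$. So there is exactly one $t$ for which it holds for $K_t$ and fails for $K_{t+1}$, and then $u(a,t)\not\equiv u(a,t+1)$. By (1), $t+1\in B$. Both strings are therefore probes, so the split at $t$ is admissible. RTI performs it, and (I) is preserved.

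At termination all states are red. Every $u\in U$ has a run, so by (I) each state is reached by exactly one $u\in U$. As $u$ is a sample string, that state accepts exactly when $u\in L$. As each $u(a,0)$ is a sample string, the state has transitions for all symbols and all delays up to $t_{\max}$. By faithfulness, every string with delays up to $t_{\max}$ is classified correctly. Any other string is rejected both by the result and by $A_*$. So the result accepts $L$.

Finally, the result does not depend on $S$. Its states are the classes of $\equiv$. By case 3, a guard was cut only where the class of $u(a,t)$ changes, so the guards are the maximal subintervals of $[0,t_{\max}]$ on which this class is constant. Only the guards containing $t_{\max}$ can vary with $S$. These lead to the garbage state, because $t_{\max}$ satisfies no guard of $A_*$. □

The proof used nothing about the selected blue state except its depth.

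**Corollary 1** *The same sample $C$ is characteristic if, in each iteration, Definition 4 is applied to an arbitrary blue state of least depth. The choice may depend on the sample.*

## 5 Related work

RTI and the two theorems are due to Verwer et al. (2012). So are the ideas of maintaining a correct red part and of placing examples on guard boundaries. Our proof replaces their restart construction, their separate treatment of wrong merges and wrong colorings, and their appeal to one-clock automata.

Samples made of access strings, one-step extensions and distinguishing suffixes are classical. They occur in DFA identification (Gold 1978; Oncina and García 1992) and in the W-method of conformance testing (Vasilevskii 1973; Chow 1978). Berg et al. (2005) relate the two fields. Fact (2) is the usual argument that states separated by the data cannot be identified, a relation that Vaandrager et al. (2022) call apartness.

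Fisman et al. (2023) prove that symbolic automata over monotonic algebras, whose guards are built from intervals, are efficiently identifiable. They use a different learner, which reduces the problem to DFA identification, so their result does not establish the convergence of RTI.

The closest work is that of Habermehl and Loulergue (2026), who adapt RTI to these symbolic automata and give an explicit characteristic sample. Ours has the same form and is somewhat larger, and we claim no novelty for it. The simplification lies in the argument:

- They start from the unique minimal automaton, citing Fisman et al. for its existence. We need only the rounding rule (1), which any DRTA for the language supplies.
- They argue separately that each boundary and each destination is found. Here Lemma 1 covers both, and faithfulness rules out a missed boundary without further argument.
- They use shortlex-least access words, and they appeal to the fixed order of operations to handle larger samples. Here one comparison of lengths suffices, and the sample is an arbitrary superset of $C$ from the start.

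Lemma 1 also proves two facts that their argument leaves implicit: the access strings run through red states when they are needed, and a correct merge always passes the consistency test.

## 6 Discussion

The convergence of RTI comes down to the exactness of its consistency test. A correct step passes the test on every sample of the target language, and the probes make an incorrect step fail it. The only property of delays that this requires is the rounding rule (1).

Corollary 1 allows a statistical score to choose among the shallowest blue states without losing the polynomial guarantee. It does not cover the heuristics in Sect. 5 of Verwer et al. (2012), which compare operations at all depths and which the original theorem does not cover either. Already for DFAs, data-dependent orders can require exponential characteristic sets (de la Higuera et al. 1996). It would be interesting to know how far the breadth-first condition can be relaxed.
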